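\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\epsilon}
\newcommand{\wT}{\widetilde{T}}

\begin{document}

\title{How Many Weights Does Weighted $\ell_1$-Minimization Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted $\ell_1$-minimization expresses prior information about the support of a sparse signal through a vector of weights. We study what is lost when this vector may take only $N$ distinct values. The loss is the factor by which the expected number of Gaussian measurements exceeds the number needed with the best unrestricted weights, and we determine its worst case asymptotically, including the leading constant. For priors in $\R^n$ with sparsity about $s$, however correlated, the loss for fixed $N$ is $(2\ln(n/s)/N!)^{1/N}$. In particular, the best single support estimate loses a factor $\sqrt{\ln(n/s)}$, and on the order of $\ln\ln(n/s)$ weights are necessary and sufficient for a bounded loss. When the sparsity may vary freely, a single support estimate loses $(2/e)\ln n$, and on the order of $\ln n$ weights are necessary and sufficient. Both answers come from one rounding game, which we solve exactly.
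\end{abstract}

\begin{center}
{\bf Index Terms}\\[1mm]
Compressed sensing, weighted $\ell_1$-minimization, statistical dimension, quantization
\end{center}

\section{Introduction}
Compressed sensing recovers a sparse vector from far fewer linear measurements than its dimension \cite{CRT,Donoho}. In the noise-free setting one observes $y=Ax$, where $x\in\R^n$ has an unknown support $T$ and $A$ is a known $m\times n$ matrix. If some indices are believed more likely than others to lie in $T$, one gives them smaller weights $w_i>0$ and solves
\begin{equation}\label{WL1}
\min_{\tilde x}\ \sum_{i=1}^n w_i|\tilde x_i| \quad\text{subject to}\quad A\tilde x=y .
\end{equation}
Much of the theory of \eqref{WL1} concerns a single support estimate, so that $w$ takes one value on the estimate and another off it.

Needell, Saab and Woolf \cite{NSW} analyze \eqref{WL1} with any number of disjoint support estimates, each having its own size, accuracy and weight. In their experiments, graded weights outperform the single weights tested. However, they also observe that the constant in their recovery condition is minimized by weights in $\{0,1\}$. Their condition therefore cannot show that a third value ever improves on the best choice of two. This leads to the question studied here: \emph{how much is each additional weight worth, and how many weights are needed?}

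To make the question precise, let the rows of $A$ be independent standard Gaussian vectors, revealed one at a time. Let $M(w,x)$ be the least number of rows for which $x$ is the unique minimizer of \eqref{WL1}. Its law depends on $x$ only through $T$, and we write $m(w,T)=\E M(w,x)$. A \emph{prior} is a probability distribution $\pi$ on supports, other than the point mass at the empty set. Define
\begin{equation}\label{mN}
m(w,\pi)=\E_{T\sim\pi}\,m(w,T),\qquad m_N(\pi)=\inf\{m(w,\pi): w\text{ takes at most $N$ values}\},
\end{equation}
and let $m_\infty(\pi)$ be the infimum over all $w$. Both the weights and the sets that carry them are optimized in \eqref{mN}. We count every value of $w$, so $N=1$ is un-weighted $\ell_1$-minimization and $N=2$ is the ``single weight'' formulation of \cite{NSW}. We call $m_N(\pi)/m_\infty(\pi)$ the \emph{loss}.

\subsection{Prior Work}
Recovery with one support estimate is analyzed under a restricted isometry property in \cite{VL,FMSY}, and under a null space property in \cite{MS}. Several estimates are treated in \cite{MY,NSW}, with extensions to block sparsity and $\ell_p$-minimization in \cite{CG,GCGL}. The multi-weight results give sufficient conditions for given weights. They do not bound from below what the best use of fewer weights would cost.

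A second line of work computes thresholds for Gaussian matrices. The papers \cite{KXAH,OKH,Flinth} fix a partition of the indices into finitely many classes and tune one weight per class. The paper \cite{MP} lets the probability of a nonzero entry vary continuously with the index, and \cite{TR} derives weights from marginal probabilities by the replica method. The closest setting to ours is that of D\'iaz, Junca, Rinc\'on and Velasco \cite{DJRV}. They propose minimizing the expected statistical dimension, which is within $1/2$ of $m(w,\pi)$, for an arbitrary prior. They minimize an upper bound that depends on the marginals, and examine its quality by simulation. Bah and Ward \cite{BW} prove that weights growing like $\sqrt{\ln(i/s)}$ give a number of measurements proportional to the weighted sparsity, and we borrow this weight profile. To our knowledge, the dependence of the optimum on the number of distinct weights has not been determined, even up to constants.

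Our analysis reduces to a problem of rounding numbers to $N$ levels. Shifting a grid by a random offset is a standard device for such problems (see, e.g., \cite{GK}), and the additive version of our problem with $N=2$ is the minimax-regret pricing problem of Bergemann and Schlag \cite{BS}. A question of a similar kind, on the number of levels needed to preserve a fraction of mutual information, is studied in \cite{BNOP}.

\subsection{Contribution}
We find the worst-case loss, up to a factor $1+o(1)$, in two settings. Theorem \ref{thm:regular} treats priors for which $|T|$ has mean $s$ and standard deviation at most $s$, and holds uniformly in $N$. Theorem \ref{thm:all} treats all priors. Both are expressed through
\begin{equation}\label{nu}
\nu_N=\min\{k: S_k>N-1\},
\end{equation}
where $S_0=0,S_1,S_2,\dots$ are the partial sums of independent uniform variables on $[0,1]$. The table lists some consequences.
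\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
 & sparsity about $s$ & all priors\\ \hline
loss for $N=1$ & $2\ln(n/s)$ & $2\ln n$\\
loss for $N=2$ & $\sqrt{\ln(n/s)}$ & $(2/e)\ln n$\\
loss for fixed $N$ & $(2\ln(n/s)/N!)^{1/N}$ & $2\ln n/\E\nu_N$\\
loss is bounded if and only if & $N\gtrsim\ln\ln(n/s)$ & $N\gtrsim\ln n$
\end{tabular}
\end{center}
In the first setting we also give a formula for $m_N(\pi)$ for each individual prior (Proposition \ref{prop:formula}). It involves only the marginals, and it is asymptotically exact whenever $m_N(\pi)/s\to\infty$.

\subsection{Organization}
Section \ref{sec:existing} recalls the facts about Gaussian measurements that we use. Section \ref{sec:main} states the main results and then proves them. Section \ref{sec:examples} evaluates $m_N$ for the power law and binary tree priors of \cite{NSW}, and Section \ref{sec:discussion} discusses the scope of the results.

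\section{Existing Results for Weighted $\ell_1$-Minimization with Gaussian Measurements}\label{sec:existing}
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. For a standard Gaussian variable $g$ and $t\ge0$, let
\[
\chi(t)=\E(|g|-t)_+^2=\sqrt{2/\pi}\,e^{-t^2/2}\int_0^\infty u^2e^{-tu-u^2/2}\,du .
\]
This function decreases from $\chi(0)=1$, and the integral shows that
\begin{equation}\label{chi}
c\,(1+t^2)^{-3/2}e^{-t^2/2}\le\chi(t)\le C(1+t^2)^{-3/2}e^{-t^2/2}.
\end{equation}
Define
\[
G(w,T)=\sum_{i\in T}(1+w_i^2)+\sum_{i\notin T}\chi(w_i),\qquad F(w,T)=\inf_{\mu\ge0}G(\mu w,T).
\]
Here $G(w,T)$ is the mean squared distance from a standard Gaussian vector to the subdifferential of the weighted norm at $x$. Note that $|T|\le F(w,T)\le n$.

\begin{thm}[Amelunxen et al.\ \cite{ALMT}; Foygel and Mackey \cite{FM}]\label{thm:known}
Let $x\ne0$ have support $T$. Let $\mathsf v_0,\dots,\mathsf v_n$ be the conic intrinsic volumes of the descent cone of the weighted norm at $x$, and let $\delta=\sum_kk\mathsf v_k$ be its statistical dimension. Then for every integer $m\ge0$,
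\[
\PP(M(w,x)>m)=2(\mathsf v_{m+1}+\mathsf v_{m+3}+\cdots),\qquad\text{and}\qquad \delta\le F(w,T)\le(\sqrt\delta+6)^2 .
\]
\end{thm}

The identity is the conic Crofton formula. The last inequality is \cite[Proposition 1]{FM}. It requires a subgradient $z_0$ with $\langle z-z_0,z_0\rangle=0$ for every subgradient $z$, and $z_0=(w_i\,\mathrm{sign}\,x_i)_i$ has this property.

\begin{remark}
Summing the identity over $m$ gives $m(w,T)=\delta+1/2$. Also $M\ge|T|$, because a unique minimizer cannot have a null vector of $A$ supported inside its support. Writing $F=F(w,T)$, we obtain
\begin{equation}\label{mF}
F-12\sqrt F\le m(w,T)\le F+\tfrac12,\qquad m(w,T)\ge\max\{|T|,F/49\}.
\end{equation}
For $T=\emptyset$ we have $m(w,T)=F=0$, so the empty support is omitted from all expectations below.
\end{remark}

\begin{remark}
Allowing zero weights, as in \cite{NSW}, does not change $m_N$. If $x$ is the unique minimizer for $w\ge0$, the directional derivative of the objective is positive on the unit sphere of $\ker A$. It stays positive when a small constant is added to every weight.
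\end{remark}

\section{Weighted $\ell_1$-Minimization with a Limited Number of Weights}\label{sec:main}
The main results are stated in Section \ref{sec:statements} and proved in Section \ref{sec:proof}.

\subsection{The Loss from Using $N$ Distinct Weights}\label{sec:statements}

\begin{definition}
A prior is \emph{$s$-regular} if $\E|T|=s\ge1$ and $\mathrm{Var}\,|T|\le s^2$. It is a \emph{block prior} if there are disjoint sets $\wT_j$ and accuracies $\alpha_j$ such that $T$ is the union of independent, uniformly random subsets of the $\wT_j$ of sizes $\alpha_j|\wT_j|$.
\end{definition}

Regular priors include every prior on sets of size $s$ and every prior with independent entries and $s\ge1$. Block priors correspond to the multiple support estimates of \cite{NSW}.

\begin{thm}\label{thm:regular}
Let $R=1+2\ln(n/s)$, and let $\Gamma_N(R)$ be the unique solution $\Gamma>1$ of
\begin{equation}\label{Gamma}
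\E\,\Gamma^{-\nu_N}=1/R .
\end{equation}
As the integer $s$ and the ratio $n/s$ both tend to infinity, uniformly in $N\ge1$,
\[
\sup_{\pi\ s\text{-regular}}\ \frac{m_N(\pi)}{m_\infty(\pi)}=(1+o(1))\,\Gamma_N(R).
\]
The same holds for the supremum over priors on sets of size $s$. If $s\ge\ln(n/s)$, it also holds for the supremum over block priors with $|T|=s$.
\end{thm}

\begin{remark}
By Lemma \ref{lem:Gamma} below, $\Gamma_N(R)\sim(R/N!)^{1/N}$ for fixed $N$. For every fixed $N$, one more weight thus reduces the worst-case loss by an unbounded factor. In particular, binary weights can be arbitrarily far from optimal for a block prior.
\end{remark}

\begin{remark}
If $(\ln\ln(n/s))/N\to\gamma\in[0,\infty)$, the same lemma gives $\Gamma_N(R)\to(e^\gamma-1)/\gamma$, read as $1$ when $\gamma=0$. Hence $N$ weights are asymptotically as good as $n$ weights, for all $s$-regular priors, if and only if $N/\ln\ln(n/s)\to\infty$.
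\end{remark}

Without control of the sparsity, exponentially more weights are needed.

\begin{thm}\label{thm:all}
As $(\ln n)/N\to\infty$, the supremum over all priors on $\{1,\dots,n\}$ satisfies
\[
\sup_\pi\ \frac{m_N(\pi)}{m_\infty(\pi)}=(1+o(1))\,\frac{2\ln n}{\E\nu_N}.
\]
\end{thm}

\begin{remark}
The first values are $\E\nu_1=1$, $\E\nu_2=e$ and $\E\nu_3=e^2-e$, and Wald's identity gives $2N-2<\E\nu_N\le2N$. Since the loss lies in $[1,n]$ and is nonincreasing in $N$, the supremum is within constant factors of $1+(\ln n)/N$ for all $n$ and $N$.
\end{remark}

We now describe $m_N(\pi)$ for an individual regular prior. An \emph{$N$-rounding} of an interval $[a,b]$ is a map $q(z)=\min\{z'\in\Lambda:z'\ge z\}$, where $b\in\Lambda\subset[a,b]$ and $|\Lambda|\le N$. For a random variable $Z$ in $[a,b]$, set
\[
Q_N(Z)=\inf\{\E q(Z):q\text{ is an $N$-rounding of }[a,b]\},\qquad Q_\infty(Z)=\E Z .
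\]
Any map on $[a,b]$ that has at most $N$ values and lies above the identity also lies above some $N$-rounding. For an $s$-regular prior with marginals $P_i=\PP(i\in T)$, let $I$ be a random index with $\PP(I=i)=P_i/s$, and put
\[
\xi(r)=1+2\max\{0,\ln(r/s)\},\qquad\text{so that }\xi(n)=R .
\]

\begin{prop}\label{prop:formula}
Let $\pi$ be $s$-regular, and label the indices so that $P_1\ge\dots\ge P_n$. Let $X=\xi(I)\in[1,R]$ and $Q=Q_N(X)$, where $1\le N\le\infty$. Then
\[
Q-C\bigl(1+\ln Q+\sqrt{Q/s}\bigr)\le\frac{m_N(\pi)}{s}\le Q+C .
\]
The upper bound is achieved by $w_i=\sqrt{q(\xi(i))}$, where $q$ is an optimal rounding.
\end{prop}

\begin{remark}
The proof of the upper bound uses only $\E G(w,T)$, which is the function minimized in \cite[Theorem 2.7]{DJRV}. The case $N=\infty$ therefore shows that the weights of \cite{DJRV} are globally optimal to leading order for regular priors with $m_\infty/s\to\infty$, whatever the correlations.
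\end{remark}

\subsection{Proof of Main Results}\label{sec:proof}

{\bf Proof Roadmap.} We prove six lemmas and then combine them.
\begin{itemize}
\item \textit{Lemmas \ref{lem:game} and \ref{lem:Gamma} - The Rounding Game}: We find the least favorable distributions and the best random roundings. These supply the constants in both theorems.
\item \textit{Lemmas \ref{lem:upper} and \ref{lem:rank} - The Cost of a Rank}: A support index whose weight has rank $r$ costs about $\xi(r)$ measurements. Tied weights all pay for the largest rank in the tie, which is how rounding enters.
\item \textit{Lemma \ref{lem:head} - Merging the Small Weights}: A bounded number of values suffices for the $O(s)$ smallest weights, where the rank estimate is not sharp.
\item \textit{Lemma \ref{lem:flat} - Flattening}: We build a random vector with $N$ values that imitates a given weight vector at all sparsity levels at once.
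\end{itemize}

{\bf Proof Notation.} Given $w$, let $r(i)=|\{j:w_j\le w_i\}|$. At most $k$ indices have $r(i)\le k$. If $w$ takes at most $N$ values then so does $r$, and one of its values is $n$. For $T\ne\emptyset$, let $\mu_T$ attain the infimum defining $F(w,T)$. Each $j$ with $w_j\le w_i$ contributes at least $\chi(\mu_Tw_i)$ to $G(\mu_Tw,T)$, so
\begin{equation}\label{key}
r(i)\,\chi(\mu_Tw_i)\le F(w,T)\qquad\text{for all }i .
\end{equation}
For an $s$-regular prior, put $f=\E F(w,T)/s\ge1$, and let $f_N$ be the infimum of $f$ over weights with at most $N$ values. By \eqref{mF} and Jensen's inequality,
\begin{equation}\label{mf}
|m(w,\pi)/s-f|\le12\sqrt{f/s}.
\end{equation}
Let $\PP^*$ give mass $\pi(T)/s$ to each pair $(T,I)$ with $I\in T$, and let $\E^*$ be its expectation. The index $I$ has the law defined above. Set
\[
Y=\mu_T^2w_I^2,\qquad D=\bigl(\xi(r(I))-Y\bigr)_+ .
\]
The definition of $G$, and the Cauchy--Schwarz inequality with $\E|T|^2\le2s^2$, give
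\begin{equation}\label{moments}
\E^*Y\le f-1,\qquad \E^*\sqrt{F(w,T)/s}\le\sqrt{2f}.
\end{equation}

\begin{lemma}[Rounding Game]\label{lem:game}
\leavevmode
\begin{enumerate}
\item[(a)] Let $R>1$ and $\Gamma=\Gamma_N(R)$. There is a random $N$-rounding $q$ of $[1,R]$ with $\E q(z)\le\Gamma z$ for all $z$. There is a random variable $Z\in[1,R]$ with $Q_N(Z)\ge\Gamma\,\E Z$.
\item[(b)] Let $L>0$ and $\Delta=L/\E\nu_N$. There is a random $N$-rounding $q$ of $[0,L]$ with $\E q(z)\le z+\Delta$ and $q(z)\le z+3\Delta$ for all $z$. There is a random variable $Z\in[0,L]$ with $Q_N(Z)\ge\E Z+\Delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\beta\in(0,1]$, put $\ell=N-1$, and consider the renewal function $U(t)=\sum_{k\ge0}\beta^k\,\PP(S_k\le t)$. It vanishes for $t<0$. On $[0,\infty)$ it is continuous and increasing, with
\begin{equation}\label{renewal}
U(t)=1+\beta\int_{t-1}^tU(y)\,dy,\qquad U'(t)=\beta\bigl(U(t)-U(t-1)\bigr)\ \text{ a.e.}
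\end{equation}
For a set $\Lambda\subset[0,U(\ell)]$ with $0\in\Lambda$ and $|\Lambda|\le N$, let $\lfloor u\rfloor_\Lambda$ be the largest element of $\Lambda$ not exceeding $u$. We show that the game in which one player picks $\Lambda$, the other picks $u\in[0,U(\ell)]$, and the first pays $u-\beta\lfloor u\rfloor_\Lambda$, has value $1$.

Let $\theta$ be uniform on $(0,1)$ and $\Lambda_\theta=\{U(\theta+j):j=-1,\dots,\ell-1\}$. For $t\in[0,\ell]$, the largest $\theta+j$ not exceeding $t$ is uniform on $(t-1,t]$. So \eqref{renewal} gives
\begin{equation}\label{equalize}
U(t)-\beta\,\E\lfloor U(t)\rfloor_{\Lambda_\theta}=1 .
\end{equation}
For $u<U(0)=1$ the payment is trivially at most $1$.

For the other player, let $\tau\in[0,\ell]$ satisfy $\PP(\tau\ge t)=U(\ell-t)/U(\ell)$ for $t\ge0$. By \eqref{renewal}, its law consists of an atom at $\ell$ and the density $\beta\,\PP(t\le\tau<t+1)$ on $(0,\ell)$. We claim that every $\Lambda_\theta$ maximizes $\E\lfloor U(\tau)\rfloor_\Lambda$. Since $U(\tau)\ge1$, it suffices to consider $\Lambda=\{0,U(t_1),\dots,U(t_\ell)\}$ with $t_j\in[0,\ell]$.

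Let $\sigma$ be the product of the measure $dU(y)$, including its unit atom at $0$, and the law of $\tau$, restricted to $0\le y\le t\le\ell$. View it as a measure on intervals $[y,t]$. Then
\[
\E\lfloor U(\tau)\rfloor_\Lambda=\sigma\{\text{intervals that contain some }t_j\}.
\]
Call an interval \emph{short} if $t-y<1$, and \emph{long} otherwise. The short intervals containing $z\in[0,\ell]$ have measure
\[
\kappa(z)=\sigma\{\text{short},\ y\le z\}-\sigma\{\text{short},\ t<z\}.
\]
The atom at $y=0$ is always counted in the first term, and the atom at $t=\ell$ is never counted in the second. Both terms are therefore absolutely continuous on $[0,\ell]$, and both have derivative
\[
\beta\bigl(U(z)-U(z-1)\bigr)\,\PP(z\le\tau<z+1).
\]
Hence $\kappa$ is constant, and a union bound gives $\E\lfloor U(\tau)\rfloor_\Lambda\le\sigma\{\text{long}\}+\ell\kappa$. Equality holds for $\Lambda_\theta$, because the points $\theta,\dots,\theta+\ell-1$ meet every long interval and meet no short interval twice. This proves the claim. Averaging \eqref{equalize} over $t=\tau$ now shows that $\E[U(\tau)-\beta\lfloor U(\tau)\rfloor_\Lambda]\ge1$ for every $\Lambda$.

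It remains to change variables, using $U(\ell)=\sum_k\beta^k\PP(\nu_N>k)$. For (a), take $\beta=1/\Gamma$, so that $(1-\beta)U(\ell)=1-1/R$ by \eqref{Gamma}. The decreasing map $z=R-R(1-\beta)u$ sends $[0,U(\ell)]$ onto $[1,R]$ and turns $\lfloor\cdot\rfloor_\Lambda$ into an $N$-rounding $q$ with
\[
\beta q(z)-z=R(1-\beta)\bigl(u-\beta\lfloor u\rfloor_\Lambda-1\bigr).
\]
For (b), take $\beta=1$ and $z=L-\Delta u$. Then $U(\ell)=\E\nu_N$ and $q(z)-z=\Delta(u-\lfloor u\rfloor_\Lambda)$. Finally, $U(t)-U(t-1)$ is the expected number of $S_k$ in $(t-1,t]$, which is at most $U(1)=e$ by the strong Markov property. This gives $q(z)\le z+3\Delta$.
\end{proof}

\begin{lemma}[Value of the Game]\label{lem:Gamma}
Let $\phi(\gamma)=(e^\gamma-1)/\gamma$. Then
\[
\phi\Bigl(\frac{\ln R}{N}\Bigr)\le\Gamma_N(R)\le\phi\Bigl(\frac{\ln R}{N-1}\Bigr),
\]
where the upper bound is for $N\ge2$. For fixed $N$, $\Gamma_N(R)\sim(R/N!)^{1/N}$ as $R\to\infty$.
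\end{lemma}

\begin{proof}
The function $\phi(\gamma)=\E e^{\gamma S_1}$ is increasing. Choose $\gamma>0$ with $\phi(\gamma)=\Gamma=\Gamma_N(R)$. The martingale $e^{\gamma S_k}\Gamma^{-k}$ is bounded up to time $\nu_N$, and $N-1<S_{\nu_N}\le N$. Optional stopping and \eqref{Gamma} give $\gamma(N-1)\le\ln R\le\gamma N$. For the last claim, $\nu_N\ge N$ and $\PP(\nu_N=N)=1/N!$, so $1/R=\Gamma^{-N}/N!+O(\Gamma^{-N-1})$.
\end{proof}

The next lemma is a version of the calculation in \cite{BW}.

\begin{lemma}[Rank Weights]\label{lem:upper}
For $s\ge1$ and $K\ge1$, we have $\sum_{i\ge1}\chi\bigl(\sqrt{\max\{\xi(i),K\}}\bigr)\le Cs/\sqrt K$.
\end{lemma}

\begin{proof}
The terms are nonincreasing, so the sum is at most the corresponding integral over $i\in(0,\infty)$. Substituting $i=se^{(z-1)/2}$ and using \eqref{chi}, that integral is
\[
se^{(K-1)/2}\chi(\sqrt K)+\frac s2\int_K^\infty e^{(z-1)/2}\chi(\sqrt z)\,dz\le Cs\Bigl(K^{-3/2}+\int_K^\infty z^{-3/2}dz\Bigr).\qedhere
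\]
\end{proof}

\begin{lemma}[Cost of a Rank]\label{lem:rank}
For every $s$-regular prior, every $w$, and every event $\mathcal E$ with $p=\PP^*(\mathcal E)$,
\[
\E^*\xi(r(I))\le f+7\ln(Cf),\qquad \E^*[D\,1_{\mathcal E}]\le C\sqrt{pf}.
\]
\end{lemma}

\begin{proof}
Write $F=F(w,T)$. By \eqref{key} and \eqref{chi}, $r(I)/s\le C(F/s)(1+Y)^{3/2}e^{Y/2}$. Hence $e^D\le C(1+F/s)^2(1+Y)^3$, and the weighted arithmetic--geometric mean inequality gives
\[
e^{D/7}\le C\bigl(\sqrt{1+F/s}+1+Y\bigr).
\]
By \eqref{moments}, $\E^*e^{D/7}\le Cf$. For $p>0$, Jensen's inequality conditional on $\mathcal E$ yields $\E^*[D1_{\mathcal E}]\le7p\ln(Cf/p)$. The second claim follows from $\ln z\le\sqrt z$. The first follows by taking $p=1$, since $\xi(r(I))\le Y+D$.
\end{proof}

\begin{lemma}[Merging the Small Weights]\label{lem:head}
For each $\eps\in(0,1/2]$ there is an integer $N_0$, depending only on $\eps$, such that every $s$-regular prior with $s<n$ satisfies $f_N\le(1+C\eps)\,\Gamma_{N-N_0}(R)\,f_\infty$ for all $N>N_0$.
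\end{lemma}

\begin{proof}
Fix $w$ and label the indices so that $w$ is nondecreasing, whence $r(i)\ge i$. Let $K\ge\eps^{-2}$ be large in terms of $\eps$, and put $\lambda_i=\sqrt{\max\{\xi(i),K\}}$. Call $\{i:\xi(i)\le K\}$ the \emph{head} and its complement the \emph{tail}. We first find a nondecreasing vector $v$, equal to $\lambda$ on the tail, and scales $\bar\mu_T$ such that
\begin{equation}\label{cap}
\E\,G(\bar\mu_Tv,T)\le(1+C\eps)sf .
\end{equation}
If the tail is empty, take $v=w$ and $\bar\mu_T=\mu_T$. Otherwise rescale $w$ so that the minimum of $w_i/\lambda_i$ over the tail is $1$, attained at $i_0$. Take $v_i=\min\{w_i,\lambda_i\}$ and $\bar\mu_T=\max\{\mu_T,1\}$.

Since $\chi(\bar\mu_Tv_i)\le\chi(\mu_Tw_i)+\chi(\lambda_i)$, Lemma \ref{lem:upper} shows that the sum over $i\notin T$ in $G$ grows by at most $C\eps s$. For the sum over $i\in T$, let $\mathcal E=\{\mu_T^2<1-\eps\}$. Outside $\mathcal E$ we have $\bar\mu_T^2v_I^2\le Y/(1-\eps)$. On $\mathcal E$ we have $\bar\mu_T^2v_I^2\le\lambda_I^2\le K+Y+D$. Moreover, with $z=\xi(i_0)>K$, inequalities \eqref{key} and \eqref{chi} show that on $\mathcal E$,
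\[
F(w,T)/s\ge e^{(z-1)/2}\chi\bigl(\sqrt{(1-\eps)z}\bigr)\ge c\,z^{-3/2}e^{\eps z/2}\ge K^4 ,
\]
if $K$ is large enough. By \eqref{moments} and Markov's inequality, $\PP^*(\mathcal E)\le\sqrt{2f}/K^2$. Lemma \ref{lem:rank} then gives $\E^*[(K+D)1_{\mathcal E}]\le Cf/K$. This proves \eqref{cap}.

Now cut the head into consecutive groups of $k=\lceil\eps s\rceil$ indices, the last possibly shorter. There are at most $N_0=\lceil e^{K/2}/\eps\rceil$ groups. Replace $v$ on each group by its smallest value there. The sum over $i\in T$ does not grow. At any scale $\mu$, the oscillations of $\chi(\mu v_i)$ over the groups add up to at most $1$, so the sum over $i\notin T$ grows by at most $k-1\le\eps s$.

On the tail, replace $v_i^2=\xi(i)$ by $q(\xi(i))$, where $q$ is the random $(N-N_0)$-rounding of Lemma \ref{lem:game}(a). The sum over $i\notin T$ does not grow, and the sum over $i\in T$ grows in expectation by a factor at most $\Gamma_{N-N_0}(R)$. Some realization is thus a vector with at most $N$ values and the required cost.
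\end{proof}

For Theorem \ref{thm:all}, rounding the given weights is not enough. They may grow very steeply, and a steep step between two large classes is expensive for supports that straddle it. The last lemma chooses the heights of the steps.

\begin{lemma}[Flattening]\label{lem:flat}
For each $\eps\in(0,1)$ there is $\Delta_0$ with the following property. Let $0=z_1<\dots<z_n=L$ and $V_1,\dots,V_n>0$, and put $h(t)=\max_j(z_j-t)/V_j$. If $\Delta=L/\E\nu_N\ge\Delta_0$, there is a random positive vector $\tilde V$ with at most $N$ distinct entries such that, for all $i$ and all $a\in[0,L)$,
\[
\E\Bigl[\tilde V_i\max_j\frac{z_j-a}{\tilde V_j}\Bigr]\le\Delta+5\eps\Delta\bigl(1+V_ih(a)\bigr).
\]
\end{lemma}

\begin{proof}
Assume $\Delta_0\ge2/\eps^2$, and work on $[-1,L)$, where $h>0$. Lowering each $V_j$ to $\sup_t(z_j-t)/h(t)$ leaves $h$ unchanged and strengthens the claim. The supremum is attained, by compactness for $j<n$, and near $L$ for $j=n$. So we may assume that each line $h_j(t)=(z_j-t)/V_j$ touches $h$ at some $t_j<z_j$.

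The inequality $h_{j+1}(t_j)\le h_j(t_j)$ gives $V_j<V_{j+1}$. Thus $h_j-h_{j+1}$ is decreasing, and it vanishes at a point $\tau_j\in[t_j,t_{j+1}]$ with $\tau_j<z_j$. With $\tau_0=-1$ and $\tau_n=L$, we have $h=h_j$ between $\tau_{j-1}$ and $\tau_j$.

Let $q$ be the random rounding of Lemma \ref{lem:game}(b). Define
\[
\tilde z_j=q(z_j)+\eps\Delta,\qquad \tilde V_1=1,\qquad \frac{\tilde V_{j+1}}{\tilde V_j}=\frac{\tilde z_{j+1}-\tau_j}{\tilde z_j-\tau_j}\ge1 .
\]
The vector $\tilde V$ has at most $N$ distinct entries. For the lines $\tilde h_j(t)=(\tilde z_j-t)/\tilde V_j$, the difference $\tilde h_j-\tilde h_{j+1}$ is nonincreasing and vanishes at $\tau_j$. Hence $\tilde h=\max_j\tilde h_j$ equals $\tilde h_j$ between $\tau_{j-1}$ and $\tau_j$.

Fix $i$, and set $b=V_ih$ and $\tilde b=\tilde V_i\tilde h$. Since $\tilde z_j\ge z_j$, it suffices to bound $\E\tilde b(a)$. For $t\in[\tau_{j-1},\tau_j)$, put $d(t)=z_j-t$ and $\tilde d(t)=\tilde z_j-t$. The functions $b$ and $d$ are not random, and
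\[
(\ln b)'=-1/d,\qquad(\ln\tilde b)'=-1/\tilde d,\qquad d+\eps\Delta\le\tilde d\le d+4\Delta,\qquad\E\tilde d\le d+(1+\eps)\Delta,
\]
with derivatives taken from the right. Also $b(t_i)=z_i-t_i$ and $\tilde b(t_i)=\tilde z_i-t_i$. As $V$ and $\tilde V$ are nondecreasing, $b\ge d$ for $t<t_i$, while $b\le d$ and $\tilde b\le\tilde d$ for $t\ge t_i$.

Suppose first that $a\le t_i$. For $t<t_i$,
\[
\bigl(\ln(b+\eps\Delta)\bigr)'=-\frac{b}{d(b+\eps\Delta)}\le-\frac1{d+\eps\Delta}\le(\ln\tilde b)' .
\]
Comparing the ratio $\tilde b/(b+\eps\Delta)$ at $a$ and at $t_i$ gives
\[
\tilde b(a)\le\bigl(b(a)+\eps\Delta\bigr)\Bigl(1+\frac{q(z_i)-z_i}{\eps\Delta}\Bigr).
\]
So $\E\tilde b(a)\le(b(a)+\eps\Delta)(1+1/\eps)\le\Delta+\eps\Delta(1+b(a))$.

Suppose next that $a>t_i$. The same computation, with $b\le d$ and $\tilde d\le d+4\Delta$, shows that $\tilde b/(b+4\Delta)$ is nonincreasing on $[t_i,L)$. Hence $\tilde b\le b+4\Delta$ there. There are three cases.
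\begin{itemize}
\item If $b(a)\ge1/\eps$, then $\tilde b(a)\le(1+4\eps\Delta)b(a)\le5\eps\Delta\,b(a)$.
\item If $b(t_i)\le\eps\Delta$, then $\E\tilde b(a)\le\E\tilde b(t_i)\le(1+2\eps)\Delta$. If $d(t)\le\eps\Delta$ for some $t\in[t_i,a]$, then likewise $\E\tilde b(a)\le\E\tilde d(t)\le(1+2\eps)\Delta$.
\item Otherwise $b(t^*)=\eps\Delta$ for some $t^*\in(t_i,a)$, and $d/\tilde d\ge\eps/5$ on $[t^*,a]$. Integrating $(\ln\tilde b)'\le\frac\eps5(\ln b)'$ from $\tilde b(t^*)\le5\Delta$ gives $\tilde b(a)\le5\Delta(\eps^2\Delta)^{-\eps/5}$. This is at most $\Delta$ if $\Delta_0$ is large enough.\qedhere
\end{itemize}
\end{proof}

{\bf Putting it all together.}

\begin{proof}[Proof of Proposition \ref{prop:formula}]
We may assume $N\le n$. For $w_i^2=q(\xi(i))$, Lemma \ref{lem:upper} with $K=1$ gives $\E G(w,T)\le s(\E q(X)+C)$. With \eqref{mF}, this is the upper bound.

Conversely, let $w$ take at most $N$ values, and let $q$ be the rounding whose levels are the numbers $\xi(r(i))$. At most $k$ indices have $r(i)\le k$, and the marginals are nonincreasing, so
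\begin{equation}\label{dominate}
\PP(r(I)\le k)\le\PP(I\le k)\qquad\text{for all }k .
\end{equation}
With Lemma \ref{lem:rank}, this gives $Q\le\E q(X)\le\E^*\xi(r(I))\le f+7\ln(Cf)$. If $f\ge49Q$, then $m(w,\pi)\ge sQ$ by \eqref{mF}. If $f<49Q$, then \eqref{mf} gives $m(w,\pi)/s\ge Q-7\ln(CQ)-84\sqrt{Q/s}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:regular}]
By \eqref{mf}, the loss is $(1+o(1))f_N/f_\infty$, uniformly over priors. Passing to subsequences, we may assume $(\ln R)/N\to\gamma\in[0,\infty]$. Write $\Gamma=\Gamma_N(R)$. By Lemma \ref{lem:Gamma}, if $\gamma=\infty$ then $\Gamma\to\infty$. If $\gamma<\infty$, then
\begin{equation}\label{stable}
\Gamma_{N-N_0}(R/K)=(1+o(1))\Gamma\qquad\text{for all fixed }N_0\ge0\text{ and }K\ge1 .
\end{equation}
Fix a large constant $K$, which is sent to infinity at the end. Let $\psi(z)=z$ for $z>K$ and $\psi(z)=1$ otherwise. If $q$ is an $N$-rounding of $[1,R]$, then $\max\{K,q(\psi(z))\}$ takes at most $N$ values and is at least $z$. So every $Z\in[1,R]$ satisfies
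\begin{equation}\label{trunc}
Q_N(Z)\le Q_N(\psi(Z))+K .
\end{equation}

\emph{Upper bound.} For $\gamma<\infty$ this is Lemma \ref{lem:head} with \eqref{stable}. Let $\gamma=\infty$. Take any $s$-regular prior, labeled as in Proposition \ref{prop:formula}, and any $w$. By Lemma \ref{lem:rank} and Markov's inequality, the event $\mathcal E=\{\xi(r(I))>K\}$ has probability at most $Cf/K$. By \eqref{dominate}, \eqref{moments} and Lemma \ref{lem:rank} again,
\[
\E\psi(X)\le1+\E^*[(Y+D)1_{\mathcal E}]\le(1+C/\sqrt K)f .
\]
Proposition \ref{prop:formula}, \eqref{trunc} and Lemma \ref{lem:game}(a) now give
\[
m_N(\pi)/s\le\Gamma\,\E\psi(X)+K+C\le(1+C/\sqrt K)\,\Gamma f_\infty+K+C .
\]
This suffices, since $\Gamma\to\infty$ and $f_\infty\ge1$.

\emph{Lower bound.} We first choose a random variable $Z\in\{1\}\cup[K,R]$ such that, eventually,
\begin{equation}\label{goodZ}
Q_N(Z)\ge(1-C/K)\,\Gamma\,\E Z,\qquad Q_N(Z)\ge K/2 .
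\end{equation}
If $\gamma=\infty$, apply $\psi$ to the variable of Lemma \ref{lem:game}(a) and use \eqref{trunc}. If $\gamma<\infty$, take $K$ times the variable that the lemma provides for $[1,R/K]$, and use \eqref{stable}. In both cases $Q_N(Z)\ge K$ eventually.

When $s\ge\ln(n/s)$, we further replace $Z$ by a uniformly random one of its quantiles $z_1,\dots,z_s$ at the levels $0,\frac1s,\dots,\frac{s-1}s$, where $z_1$ is the essential infimum. This does not raise $\E Z$. Since roundings are monotone, it lowers $Q_N(Z)$ by at most $R/s\le3$. So \eqref{goodZ} still holds.

Define the blocks and the block number of $z\in[1,R]$ by
\[
\wT_0=\{1,\dots,s\},\qquad \wT_j=\{2^{j-1}s+1,\dots,2^js\}\quad(1\le j\le\log_2(n/s)),\qquad j(z)=\Bigl\lfloor\frac{z-1}{2\ln2}\Bigr\rfloor .
\]
Then $\xi(i)\le z$ on $\wT_{j(z)}$, and $|\wT_{j(z)}|\ge\max\{s,se^{(z-1)/2}/4\}$. Let $T$ be a uniformly random $s$-subset of $\wT_{j(Z)}$. When $s\ge\ln(n/s)$, use instead the block prior with $s\,\PP(j(Z)=j)$ elements in $\wT_j$. In either case $I$ can be coupled with $Z$ so that, given $Z$, it is uniform on $\wT_{j(Z)}$.

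To bound $f_\infty$, let the weights tend to $0$ on $\wT_0$ and take $w_i^2=\max\{\xi(i),K\}$ elsewhere. Since $\E|\wT_0\setminus T|=s\,\PP(Z>1)$, Lemma \ref{lem:upper} gives
\begin{equation}\label{finfty}
f_\infty\le1+\E[Z1_{Z>1}]+\PP(Z>1)+C/\sqrt K\le(1+C/\sqrt K)\,\E Z .
\end{equation}

To bound $f_N$, let $w$ be any vector with at most $N$ values; it need not be constant on the blocks. Put $t=2\ln(4K)$, and let $\tilde q(z)$ be the least number of the form $\xi(r(i))+t$ that is at least $z$. Given $Z$, with probability at least $1-1/K$ we have $r(I)>|\wT_{j(Z)}|/K$. In that case $\xi(r(I))+t\ge Z$, and so $\xi(r(I))+t\ge\tilde q(Z)$. By Lemma \ref{lem:rank},
\[
f+7\ln(Cf)+t\ge(1-1/K)\,\E\tilde q(Z)\ge(1-1/K)\,Q_N(Z).
\]
As $Q_N(Z)\ge K/2$, it follows that $f_N\ge(1-C/\sqrt K)Q_N(Z)$. Together with \eqref{goodZ} and \eqref{finfty}, this gives $f_N/f_\infty\ge(1-C/\sqrt K)\Gamma$.
\end{proof}

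\begin{remark}
For the block prior, the gap is not an effect of averaging. The bound \eqref{finfty} holds for $G(w,T)/s$ at every $T$. For the lower bound, write $T=\{i_1,\dots,i_s\}$ with $i_k$ uniform on $\wT_{j(z_k)}$. By Markov's inequality, $\sum_k(\xi(r(i_k))+t)\ge(1-K^{-1/2})\sum_k\tilde q(z_k)$ with probability at least $1-K^{-1/2}$. Lemma \ref{lem:rank} for the point mass at $T$ then gives $F(w,T)\ge(1-CK^{-1/2})sQ_N(Z)$. For fixed $T$, the fluctuations of $M$ are $O(\sqrt{m(w,T)})$ \cite{ALMT}. So the same factor separates likely success with unrestricted weights from likely failure with $N$ weights.
\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:all}]
Let $L=\ln n$ and $\Delta=L/\E\nu_N$, so that $\Delta\to\infty$.

\emph{Upper bound.} Fix $\eps\in(0,1)$ and a weight vector $w$, labeled to be nondecreasing. Apply Lemma \ref{lem:flat} with $z_j=\ln j$ and $V_j=w_j^2$, and set $v_j=\tilde V_j^{1/2}$. Let $T\ne\emptyset$ and $F=F(w,T)\ge1$. By \eqref{chi}, $\chi(t)\ge c_0e^{-t^2}$ for an absolute constant $c_0\le1$. Put $a=\ln(F/c_0)\ge0$. If $a\ge L$, then $F(v,T)\le n\le CF$.

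Otherwise \eqref{key} gives $\mu_T^2V_j\ge z_j-a$ for all $j$. Thus $\mu_T^2\ge h(a)$, and
\[
\sum_{i\in T}\bigl(1+V_ih(a)\bigr)\le F .
\]
Use the scale $\tilde\mu$ with $\tilde\mu^2=2\max_j(z_j-a)/\tilde V_j$ for $v$. Then $\tilde\mu^2v_j^2\ge2(\ln j-a)$. Apply Lemma \ref{lem:upper} with $s=e^{a+1/2}$ and $K=1$ to the indices $j\ge s$, and $\chi\le1$ to the others. This gives $\sum_j\chi(\tilde\mu v_j)\le Ce^a\le CF$. By Lemma \ref{lem:flat},
\[
\E_vF(v,T)\le\E_vG(\tilde\mu v,T)\le2\Delta|T|+(10\eps\Delta+C)F .
\]
In both cases \eqref{mF} yields $\E_v\,m(v,T)\le(2\Delta+C\eps\Delta+C)\,m(w,T)$. The law of $v$ does not depend on $T$. Averaging over any prior and selecting a realization of $v$ proves the upper bound.

\emph{Lower bound.} Fix a large $K$, let $L'=\ln(n/K)$, and let $Z\in[0,L']$ be the variable of Lemma \ref{lem:game}(b). Put $k=\lceil Ke^Z\rceil\in[K,n]$ and $[k]=\{1,\dots,k\}$. Let $\pi$ give the set $[j]$ mass proportional to $\PP(k=j)/j$. Then, for all $w$,
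\[
m(w,\pi)\,\E[1/k]=\E\,\zeta(w),\qquad\text{where }\zeta(w)=m(w,[k])/k\ge1 .
\]
For $w_i=J^i$ and $\mu=J^{-k-1/2}$, we have $G(\mu w,[k])\to k$ as $J\to\infty$. Hence $\inf_w\E\zeta(w)\le1+1/K$.

Now let $w$ take at most $N$ values, and let $q$ be the rounding of $[0,L']$ with levels $\min\{\ln r(i),L'\}$. All but at most $k/K$ indices have $r(i)>k/K\ge e^Z$, and therefore $\ln r(i)\ge q(Z)$. Apply Lemma \ref{lem:rank} to the point mass at $[k]$, with $s=k\le2Ke^Z$ and $f=F(w,[k])/k$. We obtain
\[
f+7\ln(Cf)\ge2(1-1/K)\bigl(q(Z)-Z\bigr)-2\ln(2K).
\]
By \eqref{mF}, the left side is at most $\zeta+C\sqrt\zeta$, where $\zeta=\zeta(w)$. Taking expectations and using Jensen's inequality,
\[
\E\zeta+C\sqrt{\E\zeta}\ge2(1-1/K)\frac{L'}{\E\nu_N}-2\ln(2K).
\]
Thus $\E\zeta\ge(2-2/K-o(1))\Delta$, uniformly in $w$. Letting $K\to\infty$ completes the proof.
\end{proof}

\section{Power Law and Binary Tree Priors}\label{sec:examples}
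The synthetic experiments of \cite{NSW} use two signal distributions. Proposition \ref{prop:formula} gives the value of extra weights for each of them in high dimension.

\subsection{Power Law Distribution}
Let the indices belong to $T$ independently with $P_i=1/i$. This is the power law of \cite{NSW}, without their cutoff of small probabilities. The prior is $s$-regular with $s\sim\ln n$, and $R\sim2\ln n$. Since $\PP(I\le i)=(\ln i+O(1))/s$, the distribution function of $X/R$ converges uniformly to that of a uniform variable on $[0,1]$. A rounding of that variable with cell lengths $d_1,\dots,d_N$ has mean $\frac12+\frac12\sum_jd_j^2$, which is smallest for equal lengths. Therefore, uniformly in $N$,
\[
m_N(\pi)=\Bigl(1+\frac1N+o(1)\Bigr)\ln^2n .
\]
For fixed $N$, this is achieved by giving weight $\sqrt{j/N}$ to the indices between $n^{(j-1)/N}$ and $n^{j/N}$. The best single support estimate captures half of the possible saving, and every further weight helps.

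\subsection{Binary Tree Distribution}
Here the $n$ indices form a complete binary tree with one extra node above its root. The support starts at the extra node and grows to size $s$, each step adding a uniformly random unselected child of a selected node. Until the bottom level is reached, this is the growth rule of a random binary search tree. Such a tree has height $(4.311\ldots+o(1))\ln s$ in probability \cite{Dev86}, and a uniformly chosen node has depth $(2+o(1))\ln s$ in probability \cite{Dev88}.

Suppose $s\to\infty$ and $s^4\le n\le s^{O(1)}$, so that the bottom level is reached with probability $o(1)$. The marginals are constant on each level and nonincreasing with depth. In breadth-first order, an index at depth $d$ is within a constant factor of $2^d$. Hence $X/\ln s\to4\ln2-2$ in probability, while $R=O(\ln s)$. A rounding with one level just above the typical value of $X$ and one level at $R$ has mean $(1+o(1))\E X$. Thus
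\[
m_N(\pi)=(4\ln2-2+o(1))\,s\ln s\qquad\text{for every }2\le N\le\infty ,
\]
compared with $m_1(\pi)\sim2s\ln(n/s)$. For this prior, one well-chosen support estimate is optimal to leading order.

\section{Discussion}\label{sec:discussion}
We have determined the worst-case loss from restricting weighted $\ell_1$-minimization to $N$ distinct weights. Multiple weights can save an unbounded factor over the best single support estimate, which gives a theoretical basis for the proposal of \cite{NSW}. Only on the order of $\ln\ln(n/s)$ weights are needed when the sparsity is roughly known, whereas on the order of $\ln n$ are needed when it is not.

The results concern noise-free recovery of a signal chosen independently of a Gaussian matrix. They are also asymptotic in logarithmic quantities, so the constants should not be read as predictions for dimensions such as $n=256$. Two questions remain open: the limiting loss in Theorem \ref{thm:all} when $N$ is proportional to $\ln n$, and the corresponding constants when one matrix must recover every admissible support.

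\end{document}
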